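# The Limits of Variance-Based Confidence for Multistage Sampling and Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cohen, Duffield, Lund and Thorup proved Chernoff bounds for usage estimates produced by a fixed tree of aggregations and independent generalized threshold sampling operations. Their bounds treat the estimate as if its variance were $\tau\mu$, where $\mu$ is the true usage and $\tau$ is the largest threshold. The actual variance $\sigma^2$ can be far smaller. With one sampling stage, Bennett's inequality allows $\sigma^2$ to replace $\tau\mu$. We determine how far this improvement extends to many stages.

We construct trees for which it fails. Their underestimation error converges to a centered compound Poisson variable with exponential jumps. We then prove that these trees are essentially the worst. For any given bound on the variance and any shortfall of at least $8\tau$, no tree exceeds their limiting tail probability by more than a factor $5.12$. Every tree satisfies $\Pr[\mu-X\ge\sigma\sqrt{2x}+\tau x]\le e^{-x}$, where $X$ is the estimate, and the coefficient of $\tau x$ cannot be reduced. With a fixed variance bound and a fixed number $L$ of stages, the exponent in the far lower tail is Bennett's divided by $L$. For overestimation, in contrast, Bennett's inequality holds with the actual variance at every depth.

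**Categories and Subject Descriptors:** C.2.3 [Network Operations]; G.3 [Probability and Statistics]

**General Terms:** Measurement, Theory

**Keywords:** Threshold Sampling, Lower Bounds, Bennett's Inequality, Extremal Distributions

## 1. INTRODUCTION

### 1.1 Motivation

A traffic record may be sampled and merged with other records many times before it is used. Cohen, Duffield, Lund and Thorup [4] modeled this process by a tree. They showed that the final estimate obeys the Chernoff bounds of $\tau$ times a Poisson variable with mean $\mu/\tau$, whatever the shape of the tree.

These bounds charge sampling noise to every byte. Threshold sampling is designed to avoid that charge, since a record above the threshold passes through unchanged. Usage concentrated in a few large flows can therefore have variance $\sigma^2\ll\tau\mu$. Section 4.1 of [4] leaves open whether tighter intervals can be obtained from a finer dependence on the sampling parameters.

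The natural improvement is to use $\sigma^2$ itself. The obstacle is that the noise added at one stage depends on the outcomes of earlier stages. A rare early loss can push an aggregate below the threshold and expose all the weight that joins it later to further losses. Such an event contributes little to the variance, but it may contribute much to the tail. We determine how much.

### 1.2 Contribution and Outline

Throughout, the tree is fixed in advance and its edges use independent random numbers, as in [4].

(i) Section 2 recalls the model. Section 3.1 constructs trees with bounded variance whose worst-case lower tail decays only exponentially. Thus Bennett's inequality does not extend to multistage sampling.

(ii) Section 3.2 shows that this example is extremal among all sampling trees. It is exactly extremal for exponential moments and truncated fourth moments. For shortfalls of at least $8\tau$, it is extremal in probability up to a factor $5.12$. For overestimation, the extremal moments are Poisson, as they are for one stage.

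(iii) Section 3.3 finds the cost of depth. For fixed variance bound and fixed $L$, the worst probability of a shortfall $t\tau$ with $L$ stages is $\exp(-(1+o(1))\,t\ln t/L)$ as $t\to\infty$.

(iv) Sections 4 and 5 apply the bounds to the three schemes studied in [4]. Section 6 concludes, and Section 7 contains the longer proofs.

### 1.3 Related Work

The closest work is [4], which builds on Thorup's single-stage confidence intervals [13]. Its Theorem 5(iii) states that
$$\mathsf E e^{\theta X}\le\exp\big(\mu(e^{\theta\tau}-1)/\tau\big).\tag{1}$$
Expanding at $\theta=0$ gives $\sigma^2\le\tau\mu$. We take from [4] the model and the idea of carrying through the tree a bounding function that changes form at the threshold.

Variances of multistage schemes were studied in [5, 9, 14]. The truncated geometric undercount of Sample and Hold [6] is the mechanism behind our example. The example triggers that mechanism only rarely, which makes the tail as heavy as possible for the variance spent.

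For independent bounded summands, Bennett's inequality [1] was strengthened by Bentkus [2] and Pinelis [12] to comparisons of generalized moments with those of a Poisson variable. Our passage from moments to tails, including the constant $4!(e/4)^4$, is the method of Pinelis [11]; see also [12, Theorem 1.2]. The moment generating function of our extremal law is the standard sub-gamma envelope [3]. Recent comparison results for variables already known to be sub-gamma appear in [8]. Inequality (12) below is of the kind used to prove sharp Rosenthal inequalities [15], and our induction is in the spirit of Burkholder's method [10].

Freedman's inequality [7] applies to sampling trees, but it needs a bound on the sum of the conditional variances. The variance $\sigma^2$ is only the expectation of that sum. The distinction matters: if one shared coin could switch on all the sampling in a tree, a bound on $\sigma^2$ would allow polynomial tails. Our proofs therefore have to use the independence of disjoint subtrees.

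## 2. SAMPLING TREES

### 2.1 Terminology

A **sampling tree** is a finite rooted tree whose leaves hold fixed nonnegative vectors. Each non-root node $k$ has a probability function $p_k$, which is positive on nonzero vectors. If $k$ holds $\boldsymbol x$, it sends $\boldsymbol x/p_k(\boldsymbol x)$ to its parent with probability $p_k(\boldsymbol x)$, and sends $0$ otherwise. Each edge uses its own independent uniform random number. An internal node holds the sum of what it receives.

Fix one component, such as bytes, and write $x$ for that component of $\boldsymbol x$. The tree **has threshold** $\tau>0$ if $x/p_k(\boldsymbol x)\le\tau$ for every $k$ and every value $\boldsymbol x$ that can occur at $k$ with $0<p_k(\boldsymbol x)<1$. The largest generalized threshold of [4] is such a number. **Standard threshold sampling** is the scalar case $p(x)=\min\{1,x/\tau\}$.

An edge is **trivial** if its probability function is identically $1$. A tree has **at most $L$ stages** if every path from a leaf to the root has at most $L$ nontrivial edges.

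Let $X$ be the chosen component at the root. Its mean $\mu$ is the total over the leaves. We write $\sigma^2=\mathsf{Var}\,X$, $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $x\wedge y=\min\{x,y\}$.

### 2.2 Worst-Case Tails and Reference Laws

For $v,t>0$ define
$$Q_-(v,t)=\sup\Pr[\mu-X\ge t\tau],\qquad Q_+(v,t)=\sup\Pr[X-\mu\ge t\tau].$$
The suprema run over all trees with threshold $\tau$ and $\sigma^2\le v\tau^2$, with no restriction on $\mu$. By scaling, they do not depend on $\tau$. We write $Q_-^L$ for the first supremum restricted to trees with at most $L$ stages.

We use two reference variables, each with mean $0$ and variance $v$. The first, $\Pi_v$, is a Poisson variable of mean $v$, minus $v$. The second is
$$\Gamma_v=\eta_1+\dots+\eta_\nu-v/2,$$
where $\nu$ is Poisson with mean $v/2$, the $\eta_i$ are exponential with mean $1$, and all are independent. Their moment generating functions are
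$$\mathsf Ee^{\theta\Pi_v}=\exp\big(v(e^\theta-1-\theta)\big),\qquad
\mathsf Ee^{\theta\Gamma_v}=\exp\Big(\frac{v\theta^2}{2(1-\theta)}\Big).\tag{2}$$
The second formula holds for $\theta<1$, and the expectation is infinite otherwise.

## 3. EXTREMAL TREES FOR A GIVEN VARIANCE

### 3.1 The Lower Bound

**THEOREM 1.** *For every $v>0$ there is a sequence of trees with $\sigma^2\le v\tau^2$ along which $(\mu-X)/\tau$ converges in distribution to $\Gamma_v$. Every nontrivial edge of these trees performs standard threshold sampling with the same threshold $\tau$. Consequently, for all $t>0$,*
$$Q_-(v,t)\ \ge\ \Pr[\Gamma_v\ge t]\ \ge\ (1-e^{-v/2})\,e^{-t-v/2}.\tag{3}$$

PROOF. Take $\tau=1$, and let $S$ denote standard threshold sampling with fresh randomness at each use. For $\varepsilon,w\in(0,1)$, a **comb** with $L$ stages computes
$$C_1=S(1-\varepsilon),\qquad C_{j+1}=S(C_j+w)\quad(1\le j<L).$$
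If the first leaf survives, every later input to $S$ exceeds the threshold and nothing is lost. If it does not survive, the later leaves are lost until one is selected. Hence
$$C_L=1+(L-1)w-IJ,$$
where $I$ is Bernoulli with mean $\varepsilon$, and $J$ is independent of $I$ with
$$\Pr[J=iw]=w(1-w)^{i-1}\quad(1\le i<L),\qquad \Pr[J=1+(L-1)w]=(1-w)^{L-1}.$$
Unbiasedness gives $\mathsf EJ=1$.

Put $\lambda=v/\mathsf EJ^2$, and add up $n$ independent combs with $\varepsilon=\lambda/n$. The variance is at most $n\varepsilon\,\mathsf EJ^2=v$. As $n\to\infty$,
$$\mu-X=\sum_{i=1}^nI_iJ_i-\lambda\ \Longrightarrow\ \sum_{i=1}^{\nu'}J_i-\lambda,\tag{4}$$
where $\nu'$ is Poisson with mean $\lambda$ and independent of the $J_i$.

As $L\to\infty$, $J$ converges in distribution to $w$ times a geometric variable with parameter $w$, and $\mathsf EJ^2\to2-w$. As $w\to0$, this limit converges to an exponential variable with mean $1$, and $\lambda\to v/2$. A diagonal sequence therefore converges to $\Gamma_v$.

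The first inequality in (3) follows because $\Gamma_v$ has no atom at $t$. For the second, consider the event that $\nu\ge1$ and $\eta_1\ge t+v/2$. □

For fixed $v$, Bennett's bound decays as $\exp(-(1+o(1))\,t\ln t)$. Theorem 1 rules out such a bound for underestimation, even if the variance and the threshold are multiplied by arbitrary constants.

### 3.2 Matching Error Bounds

The next theorem is the main technical result. It says that no other topology, probability functions or use of vector weights improves on the combs.

**THEOREM 2.** *Consider a tree with threshold $\tau$ and $\sigma^2\le v\tau^2$. Let $f(x)=(x-a)_+^4$ with $a\in\mathbb R$, or $f(x)=e^{\theta x}$ with $\theta>0$. Then*
$$\mathsf Ef\Big(\frac{\mu-X}\tau\Big)\le\mathsf Ef(\Gamma_v),\qquad
\mathsf Ef\Big(\frac{X-\mu}\tau\Big)\le\mathsf Ef(\Pi_v).\tag{5}$$
*In each inequality, the right side is the supremum of the left side over all such trees.*

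For exponential $f$, the second inequality is Bennett's with the actual variance. Setting $v=\mu/\tau$ recovers (1) for $\theta>0$.

**THEOREM 3.** *Let $v,t,x>0$.*

*(i) If $t\ge8$, then $\Pr[\Gamma_v\ge t]\le Q_-(v,t)\le5.12\,\Pr[\Gamma_v\ge t]$.*

*(ii) If $v+t$ is an integer, then $\Pr[\Pi_v\ge t]\le Q_+(v,t)\le5.12\,\Pr[\Pi_v\ge t]$.*

*(iii) Every tree with threshold $\tau$ satisfies*
$$\Pr[\mu-X\ge\sigma\sqrt{2x}+\tau x]\le e^{-x},\qquad
\Pr[X-\mu\ge\sigma\sqrt{2x}+\tau x/3]\le e^{-x}.\tag{6}$$
*The coefficient $1$ of $\tau x$ in the first bound cannot be replaced by a smaller constant, even if the coefficient of $\sigma\sqrt x$ is increased.*

### 3.3 Dependence on the Number of Stages

The bounds of [4] do not depend on depth. Once the variance is fixed, the worst lower tail does.

**THEOREM 4.** *For every $L\ge1$, $v>0$ and $t\ge2vL$,*
$$Q_-^L(v,t)\le(2evL/t)^{t/L}.$$
*For fixed $L$ and $v$,*
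$$\lim_{t\to\infty}\frac{-\ln Q_-^L(v,t)}{t\ln t}=\frac1L.$$

Thus a second stage already halves Bennett's exponent. Theorems 2–4 are proved in Section 7.

## 4. APPLICATIONS

To use (6), one needs an upper bound on the variance. Suppose that $\sigma^2\le A\mu+B$ for known $A,B\ge0$. Solving the first bound in (6) for $\mu$ shows that, with probability at least $1-e^{-x}$,
$$\mu\le X+(\tau+A)x+\sqrt{A^2x^2+2x\big(A(X+\tau x)+B\big)}.$$
The second bound gives a lower confidence limit in the same way.

Call the increase in variance across an edge its **contribution**. Since disjoint subtrees are independent, the contributions sum to $\sigma^2$.

**LEMMA 1.** *An edge with threshold $z$ contributes at most $z^2/4$. In a tree with threshold $\tau$, the edges of any path directed toward the root contribute at most $\tau^2$ in total.*

PROOF. Given its input, the output of the edge is either constant or confined to $[0,z]$. This proves the first claim.

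For the second, let $Y$ be the current value as we move up the path. The quantity $\mathsf E(\tau^2-Y^2)_+$ lies in $[0,\tau^2]$. Aggregation cannot increase it. Sampling changes $Y$ only within $[0,\tau]$, so it decreases the quantity by exactly the contribution of the edge. □

### 4.1 Threshold Sampling of Packet-Sampled Flows

Suppose that packets of size at most $M$ are sampled independently at rate $1/N$, and that the records of at most $n$ original flows are then sampled with threshold $z$. Here $\tau=\max\{NM,z\}$. A packet of size $y$ contributes $(N-1)y^2$, so
$$\sigma^2\le(N-1)M\mu+nz^2/4.\tag{7}$$
The intervals of [4] do not change with $N$ while $NM\le z$. The intervals obtained from (7) do.

### 4.2 Sample and Hold and Flow Slicing

In the tree for Sample and Hold given in [4, §4.2], the nontrivial edges of each flow lie on one path. For $n$ flows, Lemma 1 gives $\sigma^2\le n\tau^2$. The shortfall is therefore below $\tau(\sqrt{2nx}+x)$ with probability at least $1-e^{-x}$, however large the flows are.

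In the tree for Flow Slicing [4, §4.3], packets are first sampled with probability $q$. The remaining nontrivial edges of each flow, including the final multifactor sampling edge, again lie on one path. For the byte estimate this gives
$$\sigma^2\le(1/q-1)M\mu+n\tau^2.$$

## 5. EVALUATION

The following figures are computed from the summary statistics in [4, Table 1]; no new experiment is involved. The ftp class has $\mu\approx3395$ MB in $n=727$ flows. Take $M=1500$ and $z=500{,}000$. Each entry is a shortfall that the bound guarantees is reached with probability at most $5\%$.

| Packet sampling rate | Bound of [4] | Bounds (6) and (7) |
|---|---|---|
| $1/100$ | 100 MB | 59 MB |
| $1/10$ | 100 MB | 25 MB |

The gain requires a bound on the number of flows, and it requires that these flows be large on average. For the web, mail and dns classes at the same parameters, (7) exceeds $\tau\mu$ and gives no gain.

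## 6. CONCLUSIONS

The actual variance controls the error of every sampling tree, but it controls the two tails differently. Overestimation obeys the same Bennett bound as for a single stage. Underestimation obeys a sub-gamma bound, and rare runs of losses show that its moment generating function cannot be improved.

Our suprema leave the mean unrestricted. When $\sigma^2$ is close to $\tau\mu$, the lower-tail bound of [4] can be better than ours, and the smaller of the two should be used. We have not determined the extremal law when both the mean and the variance are prescribed, nor the best constant in place of $5.12$.

## 7. EXTREMAL BOUNDS: MATHEMATICAL DETAIL

Throughout this section $\tau=1$.

### 7.1 Reduction to Two Operations

Let $X$ and $X'$ be nonnegative variables taking finitely many values. Call $X'$ a **spread** of $X$ if

- $\mathsf E[X'\mid X]=X$;
- $X'=X$ when $X>1$;
- $X'\le1$ when $X\le1$.

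In the chosen component, the output of an edge is a spread of its input. Indeed, if the sampling probability is below $1$, then the input and both possible outputs lie in $[0,1]$.

Call a law **admissible** if it can be built from nonnegative constants by finitely many spreads and sums of two independent variables. The root of every sampling tree has an admissible law.

**LEMMA 2.** *If $X$ is admissible with mean $\mu$, then $\mathsf E(u-X)_+\le ue^{-\mu}$ for $0\le u\le1$.*

PROOF. Since $(u-x)_+\le u(1-x)_+$ for $x\ge0$, it suffices to take $u=1$. The bound holds for constants. A spread preserves both of its sides. An independent sum preserves the bound because
$$(1-x-y)_+\le(1-x)_+(1-y)_+\qquad(x,y\ge0).\tag{8}$$
□

### 7.2 A Comparison Lemma

Let $\mathcal F$ be the class of $f\in C^3(\mathbb R)$ for which $f'''$ is nonnegative, nondecreasing, convex and Lipschitz. It contains $(x-a)_+^4$. Suppose that $f\in\mathcal F$ and that $Z$ has mean zero and a finite fourth moment. Then $g(x)=\mathsf Ef(x+Z)$ belongs to $\mathcal F$, and $g'''\ge f'''$ by Jensen's inequality.

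Let $\eta$ be exponential with mean $1$, and let $\beta$ have density $2(1-r)$ on $[0,1]$. We treat the two tails together, with the following notation.

| Tail | Error $D$ | Reference $\xi_s$ | Generator $\mathcal Af(x)$ |
|---|---|---|---|
| Overestimation | $X-\mu$ | $\Pi_s$ | $\frac12\mathsf Ef''(x+\beta)$ |
| Underestimation | $\mu-X$ | $\Gamma_s$ | $\frac12\mathsf Ef''(x+\eta)$ |

Both reference families are convolution semigroups. Their generators are $f(x+1)-f(x)-f'(x)$ and $\frac12\mathsf E[f(x+\eta)-f(x)-\eta f'(x)]$, which take the tabulated forms by Taylor's formula. Thus $\frac{d}{ds}\mathsf Ef(\xi_s)=\mathsf E\mathcal Af(\xi_s)$. Define
$$G(y)=\mathcal Af(0)\,y^2-\big(f(y)-f(0)-f'(0)y\big).$$

**LEMMA 3.** *Fix one of the two tails. Suppose that numbers $V_f(X)\ge0$ are defined for all $f\in\mathcal F$ and all admissible laws, and satisfy the following.*

*(a) $V_f(X)=0$ if $X$ is constant.*

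*(b) $V_g(X)\ge V_f(X)$ if $g'''\ge f'''$.*

*(c) $V_f(X')-V_f(X)\le\mathsf EG(D')-\mathsf EG(D)$ if $X'$ is a spread of $X$.*

*(d) $V_f(X_1+X_2)\le V_f(X_1)+V_f(X_2)$ if $X_1$ and $X_2$ are independent.*

*Then $\mathsf Ef(D)\le\mathsf Ef(\xi_{\mathsf{Var}X})$ for every $f\in\mathcal F$ and every admissible $X$.*

PROOF. Put $\Delta_f(X)=\mathsf Ef(\xi_{\mathsf{Var}X})-\mathsf Ef(D)$. We prove by induction on the construction of $X$ that $\Delta_f(X)\ge V_f(X)$ for all $f\in\mathcal F$. Constants are covered by (a).

Suppose that a spread raises the variance from $s$ to $s'$. Since $\mathcal Af$ is convex and $\mathsf E\xi_r=0$,
$$\mathsf Ef(\xi_{s'})-\mathsf Ef(\xi_s)=\int_s^{s'}\mathsf E\mathcal Af(\xi_r)\,dr\ge(s'-s)\mathcal Af(0).$$
Hence $\Delta_f(X')-\Delta_f(X)\ge\mathsf EG(D')-\mathsf EG(D)$, and (c) completes this step.

For an independent sum, put $f_1(x)=\mathsf Ef(x+\xi_{\mathsf{Var}X_2})$ and $f_2(x)=\mathsf Ef(x+D_1)$. Replacing the summands one at a time gives
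$$\Delta_f(X_1+X_2)=\Delta_{f_1}(X_1)+\Delta_{f_2}(X_2).$$
By induction and (b), this is at least $V_f(X_1)+V_f(X_2)$. Now apply (d). □

The quantity $V_f$ is a reserve that pays for the damage later sampling may do. It remains to construct one for each tail.

### 7.3 The Bounding Function for Overestimation

Put
$$\phi(y)=\int_0^1(1-r)f''(ry)\,dr,$$
so that $G(y)=y^2(\phi(1)-\phi(y))$. The function $\phi$ is nondecreasing and convex. The function $y\phi(y)=\int_0^1f'(ry)\,dr-f'(0)$ is also convex. For $X$ with mean $\mu$, define
$$W_\mu(x)=\big(\phi(1-\mu)-\phi(x-\mu)\big)_+,\qquad
V_f(X)=\min_{m\in\mathbb R}\mathsf E\big[(X-m)^2W_\mu(X)\big].$$

**LEMMA 4.** *This $V_f$ satisfies the hypotheses of Lemma 3 for overestimation.*

PROOF. Nonnegativity and (a) are immediate. We have $W_\mu(x)=0$ for $x\ge1$. For $x\le1$,
$$W_\mu(x)=\int_x^1\phi'(y-\mu)\,dy,\qquad \phi'(y)=\int_0^1r(1-r)f'''(ry)\,dr.$$
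This proves (b). It also shows that $W_\mu(x)$ is nonincreasing in both $x$ and $\mu$, and concave in $x$ on $[0,1]$.

(c) A minimizing $m$ for $X$ is the mean of $X$ weighted by $W_\mu(X)$; if the weight vanishes almost surely, take $m=\mu$. Since the weight is nonincreasing, $\delta=\mu-m\ge0$. For $x\in[0,1]$ and $y=x-\mu$,
$$G(y)-(x-m)^2W_\mu(x)=\phi(1)y^2-\phi(1-\mu)(y+\delta)^2+2\delta\,y\phi(y)+\delta^2\phi(y).$$
The right side is convex, because $\phi(1)\ge\phi(1-\mu)$ and $\delta\ge0$. So a spread cannot decrease the expectation of the left side. Using the same $m$ for $X'$ gives (c).

(d) Let $\mu=\mu_1+\mu_2$ and $W=W_\mu$. We may assume $W(0)>0$, since otherwise $V_f(X_1+X_2)=0$. For $x,y\ge0$,
$$W(x+y)\le W(x)W(y)/W(0).$$
This is clear if $x+y\ge1$. Otherwise concavity gives $W(x+y)\le W(x)+W(y)-W(0)$, and the claim follows from $(W(0)-W(x))(W(0)-W(y))\ge0$.

Let $m_i$ minimize $\mathsf E[(X_i-m)^2W(X_i)]$, so that $\mathsf E[(X_i-m_i)W(X_i)]=0$. Use $m_1+m_2$ in the definition of $V_f(X_1+X_2)$, and apply the product bound. The cross term vanishes by independence, and $\mathsf EW(X_i)\le W(0)$. Therefore
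$$V_f(X_1+X_2)\le\sum_{i=1}^2\min_m\mathsf E\big[(X_i-m)^2W_\mu(X_i)\big].$$
Since $W_\mu\le W_{\mu_i}$, this proves (d). □

### 7.4 The Bounding Function for Underestimation

Put $h=f''$ and $H(b)=\mathsf Eh(b+\eta)$. Then $G''=H(0)-h$, and integration by parts gives $H'=H-h$. For $b\ge0$ and $0\le u\le1$, define
$$\gamma=\tfrac12G''(0),\qquad \psi(b)=\int_0^b\big(H(s)-H(0)\big)\,ds,$$
$$F(u,b)=G(b+u)-G(b)+u\psi(b).$$
Thus $F(u,0)=G(u)$, and
$$R(u,b):=\partial_bF(u,b)=uH(b)-\int_0^uh(b+s)\,ds.$$
For $X$ with mean $\mu$, write $U=(1-X)_+$ and set
$$V_f(X)=\begin{cases}\mathsf EG(\mu-X),&\mu\le1,\\[2pt] \mathsf EF(U,\mu-1)+\gamma(\mathsf EU)^2,&\mu>1.\end{cases}\tag{9}$$

The term involving $F$ is the reserve needed if $X$ is next fed into a long comb. The quadratic term helps to pay for merging two subtrees that may both have suffered losses.

**LEMMA 5.** *Let $f\in\mathcal F$.*

*(i) We have $\gamma\ge0$, and $G(y)\ge\gamma y^2$ for $y\le0$. For $0\le c\le1$,*
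$$G(c)\ge(1-c/3)\psi(c)\ge\tfrac23\gamma c^2,\qquad \psi(c)\le\tfrac32\gamma c^2.$$

*(ii) $R(u,b)$ is nondecreasing in $b$. If $Z$ is admissible with mean $m$, then*
$$\mathsf ER\big((u-Z)_+,b+m\big)\le R(u,b).$$

PROOF. (i) Since $h$ is nondecreasing, $\gamma\ge0$ and $G''$ is nonincreasing. As $G(0)=G'(0)=0$, we get $G(y)\ge\gamma y^2$ for $y\le0$, and $G(y)\le\gamma y^2$ for $y\ge0$.

The function $\psi''=H'$ is nondecreasing, with $\psi''(0)=2\gamma$ and $\psi(0)=\psi'(0)=0$. So $\psi(c)/c^2$ is nondecreasing and at least $\gamma$. Integrating the identity $\psi''=\psi'+G''$ twice gives
$$G(c)=\psi(c)-\int_0^c\psi(s)\,ds\ge(1-c/3)\psi(c).$$
The remaining inequalities follow from $\psi(c)\ge\gamma c^2\ge G(c)$.

(ii) Convexity of $h$ gives $H(b)\ge h(b+1)$. Therefore $\partial_uR=H(b)-h(b+u)$ is nonnegative and nonincreasing in $u$. Also
$$\partial_bR=u\big(H(b)-h(b)\big)-\big(h(b+u)-h(b)\big)\ge0,$$
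again by convexity, and
$$u\,\partial_uR-\partial_bR=(1-u)\big(h(b+u)-h(b)\big)\ge0.$$
The last inequality shows that $R(ue^{-m},b+m)$ is nonincreasing in $m$. Since $R$ is concave and nondecreasing in its first argument, Jensen's inequality and Lemma 2 give
$$\mathsf ER\big((u-Z)_+,b+m\big)\le R(ue^{-m},b+m)\le R(u,b).\qquad□$$

**LEMMA 6.** *The quantity (9) satisfies the hypotheses of Lemma 3 for underestimation.*

PROOF. Property (a) follows from $G(0)=F(0,b)=0$.

The quantity (9) is linear in $f$. For nonnegativity and (b), it therefore suffices to show that (9) is nonnegative whenever $h$ is nondecreasing and of polynomial growth. In that case $\gamma\ge0$. Let $\alpha$ be uniform on $[0,1]$. Both $\alpha$ and $\beta$ are stochastically smaller than $\eta$. Hence, for $y\le1$ and $0\le u\le1$,
$$G(y)=\tfrac12y^2\big(\mathsf Eh(\eta)-\mathsf Eh(y\beta)\big)\ge0,\qquad
R(u,b)=u\big(\mathsf Eh(b+\eta)-\mathsf Eh(b+u\alpha)\big)\ge0.$$
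So $F\ge0$, and both cases of (9) are nonnegative.

Property (c) holds with equality. For $\mu\le1$ this is the definition. For $\mu>1$, a spread preserves $\mathsf EU$, and $F(1-x,\mu-1)-G(\mu-x)$ is affine in $x\in[0,1]$.

It remains to prove (d). Let $X=X_1+X_2$. We may assume that both means $\mu_i$ are positive, since otherwise one summand is zero. Call $X_i$ **light** if $\mu_i\le1$, and **heavy** otherwise. Put
$$Y_i=\begin{cases}\mu_i-X_i,&X_i\text{ light},\\ (1-X_i)_+,&X_i\text{ heavy},\end{cases}\qquad m_i=\mathsf EY_i,\qquad Y=Y_1+Y_2,\tag{10}$$
and
$$a_i=\mu_i\wedge1,\qquad b_i=\mu_i-a_i,\qquad c=a_1+a_2-1.\tag{11}$$
A light summand has $m_i=b_i=0$.

*Step 1: adding the errors.* We claim that
$$\mathsf EG(Y)\le\mathsf EG(Y_1)+\mathsf EG(Y_2)+2\gamma m_1m_2.\tag{12}$$
Suppose that one summand, say $X_2$, is light. Since $G''$ is concave and nonincreasing, and $m_1\ge0$, we have $\mathsf EG''(Y_1+y)\le G''(y)$. Thus $y\mapsto\mathsf EG(Y_1+y)-G(y)$ is concave. Jensen's inequality applied to $Y_2$ gives (12).

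If both summands are heavy, then $Y_1,Y_2\ge0$, and (12) follows from
$$G(y_1+y_2)-G(y_1)-G(y_2)=\int_0^{y_1}\!\!\int_0^{y_2}G''(r+s)\,ds\,dr\le2\gamma y_1y_2.$$

When $\mu_1+\mu_2\le1$, inequality (12) is exactly (d). From now on assume $\mu=\mu_1+\mu_2>1$. Then
$$0<c\le a_1a_2\le a_i\le1,\qquad \mu-1=c+b_1+b_2,\qquad U=(1-X)_+=(Y-c)_+.$$
The last identity follows from (10) in each of the three combinations of light and heavy summands. Write $\bar u=\mathsf EU$.

*Step 2: removing the excess means.* We have
$$F(U,\mu-1)-F(U,c)=\int_0^{b_1}R(U,c+s)\,ds+\int_0^{b_2}R(U,c+b_1+s)\,ds.$$
If $b_1>0$, then $c\le\mu_2$ and $U=(Y_1-X_2)_+$. If $b_2>0$, then $c+b_1=\mu_1$ and $U=(Y_2-X_1)_+$. For each heavy summand $X_i$, apply Lemma 5(ii) conditionally on $X_i$. It bounds the expectation of the $i$th integral by
$$\mathsf E\int_0^{b_i}R(Y_i,s)\,ds=V_f(X_i)-\mathsf EG(Y_i)-\gamma m_i^2.$$
For a light summand, both the $i$th integral and the right side of this identity are zero.

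Moreover, $F(U,c)=G(Y)-G(Y\wedge c)+\psi(c)U$. Combining these facts with (12) gives
$$V_f(X_1)+V_f(X_2)-V_f(X)\ \ge\ \Sigma,$$
where
$$\Sigma=\mathsf EG(Y\wedge c)-\psi(c)\bar u+\gamma(m_1-m_2)^2-\gamma\bar u^2.$$
We show that $\Sigma\ge0$.

*Step 3: both summands heavy.* Here $c=1$. By (8) and Lemma 2, $\bar u\le m_1m_2\le e^{-2}$. Hence
$$\mathsf E(Y\wedge1)=m_1+m_2-\bar u\ge2\sqrt{\bar u}-\bar u\ge(2-e^{-1})\sqrt{\bar u}.$$
Since $0\le Y\wedge1\le1$, Lemma 5(i) and Jensen's inequality give
$$\Sigma\ge\gamma\bar u\Big(\tfrac23(2-e^{-1})^2-\tfrac32-e^{-2}\Big)\ge0.$$
The expression in parentheses exceeds $0.14$.

*Step 4: at least one summand light.* We first claim the pointwise bound
$$G(Y\wedge c)-\psi(c)U\ge\gamma Y_-^2-\psi(c)\,(c/3-X)_+.$$
If $Y\le c$, then $U=0$ and $G(Y)\ge\gamma Y_-^2$ by Lemma 5(i). If $Y>c$, then $U=1-X$, and the same lemma gives $G(c)-\psi(c)U\ge\psi(c)(X-c/3)$. This proves the claim.

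Put $\ell_i=\mathsf E(Y_i)_+=\mathsf E(a_i-X_i)_+$ and $\zeta=\mathsf EY_-$. Using $c/3\le a_i$, then (8), and finally $c\le a_1a_2$, we obtain
$$\mathsf E(c/3-X)_+\le\frac c3\,\mathsf E\Big(1-\frac{X_1}{a_1}-\frac{X_2}{a_2}\Big)_+\le\frac{c\,\ell_1\ell_2}{3a_1a_2}\le\frac{\ell_1\ell_2}3.$$
Since $\psi(c)\le\frac32\gamma c^2$ and $\mathsf EY_-^2\ge\zeta^2$, it follows that $\Sigma\ge\gamma\Sigma'$, where
$$\Sigma'=\zeta^2+(m_1-m_2)^2-\bar u^2-\tfrac12c^2\ell_1\ell_2.$$
We use the inequality $1-(1+c)^{-2}\ge3c/4$, which holds on $[0,1]$ by concavity.

Suppose that both summands are light. Then $m_1=m_2=0$, and Jensen's inequality gives $\zeta=\mathsf EY_+\ge\ell_i$. Also $Y\le1+c$, so $(Y-c)_+\le Y_+/(1+c)$ and $\bar u\le\zeta/(1+c)$. Hence
$$\Sigma'\ge\big(\tfrac34c-\tfrac12c^2\big)\zeta^2\ge0.$$

Suppose instead that $X_1$ is heavy and $X_2$ is light. Then $c=\mu_2$, $\ell_1=m_1$ and $m_2=0$. By (8) and Lemma 2, $\bar u\le m_1e^{-c}\le m_1/(1+c)$. Since $Y\ge Y_2$, we also have $\ell_2\le\mathsf EY_+=m_1+\zeta$. Hence
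$$\Sigma'\ge\zeta^2+\tfrac34c\,m_1^2-\tfrac12c^2m_1(m_1+\zeta)\ge\big(\zeta-\tfrac12c\,m_1\big)^2\ge0.$$
This proves (d). □

### 7.5 Proofs of the Theorems

**PROOF OF THEOREM 2.** Lemmas 3, 4 and 6 give (5) for $f(x)=(x-a)_+^4$, with $\sigma^2$ in place of $v$. For this $f$ we have $\mathcal Af\ge0$, so the right sides are nondecreasing in $v$. Exponentials follow from Tonelli's theorem and the identity
$$e^{\theta x}=\frac{\theta^5}{24}\int_{\mathbb R}e^{\theta a}(x-a)_+^4\,da.$$

For sharpness in the first inequality, use Theorem 1 and Fatou's lemma. For the second, apply standard threshold sampling to $n$ leaves of weight $v/n$ and add the results. The estimate is binomial with variance below $v$, and $X-\mu$ converges in distribution to $\Pi_v$. Apply Fatou's lemma again. □

**PROOF OF THEOREM 3.** The lower bounds in (i) and (ii) come from the same two families of trees. For (ii), note that the binomial probabilities converge to the Poisson probabilities at every integer.

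For the upper bounds, let $\xi$ be the reference variable. Suppose that some $r>0$ satisfies
$$\Pr[\xi>s]\le\Pr[\xi\ge t]\,e^{-r(s-t)}\qquad\text{for all }s\ge a:=t-4/r.\tag{13}$$
Markov's inequality and Theorem 2 then give
$$\Pr[D\ge t]\le\Big(\frac r4\Big)^4\int_a^\infty4(s-a)^3\Pr[\xi>s]\,ds\le\frac{24e^4}{256}\Pr[\xi\ge t].$$
Since $24e^4/256<5.12$, it remains to establish (13).

(i) Put $\lambda=v/2$ and $y=\lambda+t$. On $(0,\infty)$, the variable $\Gamma_v+\lambda$ has density
$$g(s)=\lambda e^{-\lambda-s}\sum_{k\ge0}\frac{(\lambda s)^k}{k!\,(k+1)!}.$$
Let $K_s$ be an integer variable with probabilities proportional to the terms of this series. Shifting the summation index gives
$$(\ln g)'(s)=-1+\frac{\mathsf EK_s}s=-1+\lambda\,\mathsf E\frac1{K_s+2},\qquad \mathsf E[K_s(K_s+1)]=\lambda s.$$
The laws of $K_s$ increase in likelihood ratio with $s$. So $g$ is log-concave, and hence so is $T(s)=\int_s^\infty g$ on $[0,\infty)$.

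Take $r=g(y)/T(y)$. The tangent to $\ln T$ at $y$ gives $T(s)\le T(y)e^{-r(s-y)}$ for all $s\ge0$. Log-concavity of $g$ and the bound $\mathsf EK_y\le\sqrt{\lambda y}$ give
$$r\ge-(\ln g)'(y)\ge1-\sqrt{\lambda/y}.$$
Thus $ry\ge y-\sqrt{\lambda y}\ge t/2\ge4$. So $y-4/r\ge0$, and (13) holds.

(ii) Let $P_j=\Pr[\Pi_v+v\ge j]$ and $k=v+t$. The Poisson tail sequence $(P_j)_{j\in\mathbb Z}$ is log-concave. With $r=\ln(P_k/P_{k+1})>0$, it satisfies $P_j\le P_ke^{-r(j-k)}$ for every integer $j$. Taking $j=\lfloor s+v\rfloor+1$ gives (13).

(iii) The case $\sigma=0$ is trivial. Otherwise use (2), Theorem 2 and the inequality $e^\theta-1-\theta\le\theta^2/(2(1-\theta/3))$ for $0<\theta<3$. They give
$$\ln\mathsf Ee^{\theta D}\le\frac{\sigma^2\theta^2}{2(1-\kappa\theta)}\qquad(0<\theta<1/\kappa),$$
with $\kappa=1$ for underestimation and $\kappa=1/3$ for overestimation. Markov's inequality at $\theta=1/(\kappa+\sigma/\sqrt{2x})$ yields (6).

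A valid underestimation bound of the form $C\sigma\sqrt x+\kappa x$, with $C>0$ and $0\le\kappa<1$, would give $Q_-(1,C\sqrt x+\kappa x)\le e^{-x}$. This contradicts (3) for large $x$. □

**PROOF OF THEOREM 4.** Fix $\theta\ge0$ and put $\Lambda(X)=\ln\mathsf Ee^{\theta(\mu-X)}\ge0$. We show by induction on the tree that, with at most $L$ stages,
$$\Lambda(X)\le2e^{L\theta}\,\mathsf{Var}\,X.\tag{14}$$
Both sides vanish for constants and add over independent sums.

Consider a nontrivial edge with input $X$ and output $X'$. Put
$$q=\mathsf E[(X'-X)^2\mid X],\qquad \omega=e^\theta-1-\theta,\qquad \rho=e^{\theta(\mu-X)-\Lambda(X)}.$$
Then $q\le1/4$, $\mathsf Eq=\mathsf{Var}X'-\mathsf{Var}X$ and $\mathsf E\rho=1$. Since $|X'-X|\le1$, we have $\mathsf E[e^{\theta(X-X')}\mid X]\le1+\omega q$. Hence
$$\Lambda(X')\le\Lambda(X)+\omega\,\mathsf E[\rho q].$$
Now $\rho\le2+2(\sqrt\rho-1)^2$, and Jensen's inequality gives
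$$\mathsf E(\sqrt\rho-1)^2=2-2\mathsf E\sqrt\rho\le2-2e^{-\Lambda(X)/2}\le\Lambda(X).$$
So $\mathsf E[\rho q]\le2\mathsf Eq+\Lambda(X)/2$, and
$$\Lambda(X')\le e^\theta\Lambda(X)+2e^\theta(\mathsf{Var}X'-\mathsf{Var}X).$$
Thus (14) for $X$ with $L-1$ stages implies (14) for $X'$ with $L$ stages. This completes the induction. Markov's inequality with $e^{L\theta}=t/(2vL)$ gives the stated upper bound.

For the lower bound, fix $w\in(0,1)$ and use the combs with $L$ stages. In the limit (4), the number of jumps of size $j=1+(L-1)w$ is Poisson with mean $\lambda'=\lambda(1-w)^{L-1}>0$. If there are $k=\lfloor(t+\lambda)/j\rfloor+1$ such jumps, the limiting error is strictly greater than $t$. By convergence in distribution,
$$Q_-^L(v,t)\ge e^{-\lambda'}\frac{(\lambda')^k}{k!}=\exp\Big(-(1+o(1))\frac{t\ln t}j\Big)\qquad(t\to\infty).$$
Letting $w\to1$, so that $j\to L$, completes the proof. □
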